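# Which Browsing Patterns Admit an Index Rule? A Classification for Cascade Menus

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the cascade model a customer reads a page from top to bottom, and the best page is found by sorting the items by an index. We ask which other browsing behaviours have this property. The customer moves over $n\ge3$ slots by a transient Markov chain without self-loops, every look is a fresh chance of a sale, and all items must be displayed. We prove that one fixed ranking is optimal for all item sets, whatever the value of the following pages, if and only if the chain belongs to one of three explicit families. No regularity of the ranking is assumed. Two families extend the cascade and the separable click models. In the third, prices are irrelevant: showing the least attractive items first maximizes the sales of every item simultaneously. The three rules can be combined to solve multi-page menus in which the browsing within a page depends only on the class displayed.**

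***Keywords*—cascade model, index policy, Markov browsing, recommender system, sponsored search, priority rule**

## I. Introduction

Most recommendation lists are produced by scoring each item separately and sorting the scores. In the cascade model this is optimal, although the items take clicks from one another [1], [9]. Dhingra, Verma, Reiffers-Masson and Kavitha [5] extended the cascade index, which they call the $h$-index, to menus with several pages. They also let the customer move back and forth within a page, with probability at most $\epsilon$ per step. For a fixed item set with a unique cascade optimum, they showed that this optimum survives when $\epsilon$ is small enough.

Their threshold on $\epsilon$ depends on the items. A designer who has measured how customers browse would prefer one scoring rule, possibly a corrected $h$-index, that is optimal for all items. This leads to our question: *for which browsing patterns does such a rule exist?*

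**Our model:** We keep the purchase mechanism of [5] and its exclusion of self-loops. The entry point, the moves within the page and the exits to the next page are otherwise arbitrary. A rule may be any total order on items. It may depend on the browsing pattern and need not be continuous or monotone in price.

**Organization and Main Results:** Section II sets up the model. Section III gives three families of patterns with their optimal indices (Theorem 1), and shows that there are no others on pages with at least three slots (Theorem 2). In particular, on such a page of [5], with quitting probability below one, no rule exists for any $0<\epsilon<1$. On the other hand, some customers who skip most of the items are served optimally by the $h$-index itself. Section IV treats multi-page menus, Section V gives two examples, and Section VI concludes. Proofs are in the Appendix.

**Related Work:** Sorting is known to be optimal in the separable model of position auctions [6], [13], in the cascade model and its variants [1], [2], [9], and for the menus of [5] when $\epsilon=0$. These results give sufficient conditions. For other browsing behaviours, work such as [3], [7], [9] develops approximation algorithms. We know of no earlier characterization of the Markov browsing patterns for which sorting is optimal, nor of an earlier appearance of our third family.

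The closest converse results are in scheduling. Rothkopf and Smith [11] showed that only linear and discounted linear delay costs admit priority indices. Rothblum and Rothkopf [10] extended this using the transitivity of rankings, an idea we also rely on. Choi [4] asks a question of the same kind about Pandora's rule. In the scheduling results the server moves along a fixed line and the cost function varies, whereas here the unknown is the chain that moves the customer.

Our sufficiency proofs use adjacent interchanges, which go back to Smith [12]. The transition matrices in our first two families have equal principal minors of each size, a property classified by Huang and Oeding [8]. The third family does not have it in general, and we do not use their theorem.

## II. Menu Pages with General Browsing

A page has $n$ slots and displays $n$ items. We write $\bar p=1-p$.

**Items:** An item has an attraction probability $\beta\in(0,1)$ and a price $w>0$. Its *type* is
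$$t=(x,r):=(1-\beta,\ \beta w)\in\mathcal T:=(0,1)\times(0,\infty).$$
Different items may have the same type.

**Browsing Pattern:** A *pattern* is a triple $(\pi,Q,e)$. The customer enters at slot $k$ with probability $\pi_k$. At each look she buys the displayed item with its attraction probability, independently of the past, and a purchase ends the session. If she declines the item in slot $k$, she moves to slot $l$ with probability $Q_{kl}$, exits to another page with probability $e_k$, and otherwise quits. We assume throughout that:

- $Q_{kk}=0$ for all $k$, as in [5].
- Browsing ends, i.e., $Q^j\to0$ as $j\to\infty$.
- Every slot is reachable, i.e., $g:=\pi(I-Q)^{-1}$ has positive entries.

A page of [5] has $\pi=(1,0,\dots,0)$, $e=(0,\dots,0,\bar\gamma_0)$ and $Q=\bar\gamma M$. The last row of $M$ is zero, its other rows sum to one, and $M_{k,k+1}=1-\epsilon_k$. Here $\epsilon=\max_k\epsilon_k$, and the case $\epsilon=0$ is called Look Only Ahead (LoA) browsing.

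**Expected Revenue:** Put type $t_k=(x_k,r_k)$ in slot $k$, and let $\mathbf x=(x_1,\dots,x_n)$ and $X=\operatorname{diag}(\mathbf x)$. The expected numbers of looks at the slots form the vector $v(\mathbf x)=\pi(I-XQ)^{-1}$, the unique solution of
$$v_l=\pi_l+\sum_k x_kv_kQ_{kl}.\tag{1}$$
Its entries are rational functions whose denominator $\det(I-XQ)$ is positive on $[0,1]^n$. The revenue of the page and its exit probability are
$$R=\sum_k v_kr_k,\qquad P=\sum_k e_kx_kv_k .$$
If a customer who exits is worth $V\ge0$, the designer maximizes $f_V:=R+VP$. A single-page menu is the case $e=0$.

**Definition II.1.** A *ranking rule* is a total order $\succeq$ on $\mathcal T$ together with a numbering of the slots. It is *optimal* if, for every $V\ge0$ and all $t_1\succeq\dots\succeq t_n$, putting $t_k$ in slot $k$ maximizes $f_V$ over all $n!$ arrangements. A pattern is *sortable* if it has an optimal ranking rule.

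Any real-valued index, with ties broken in a fixed way, defines a ranking rule.

## III. Sortable Browsing Patterns

The parameters below are arbitrary nonnegative numbers for which the triple is a pattern, and $0^0=1$.

**(F1) Skimming:** For some $q\le1$,
$$\pi_l\propto q^{l-1},\qquad Q_{kl}=\begin{cases}\alpha\, q^{\,l-k-1},&l>k,\\ \omega\, q^{\,n-k+l-1},&l<k,\end{cases}\qquad e_k=\eta\,q^{\,n-k}.$$
The customer reads downwards, and each skipped item costs a factor $q$. The parameter $\omega$ lets her wrap around from the bottom to the top. LoA browsing is the case $q=\omega=0$.

**(F2) Roaming:** For some $\pi_1\ge\dots\ge\pi_n>0$,
$$Q_{kl}=\alpha\,\pi_l/\pi_k\quad(l\ne k),\qquad e_k=\eta/\pi_k .$$
The case $\alpha=0$ is the separable model.

**(F3) Hub browsing:** For some $c_1\ge\dots\ge c_{n-1}$,
$$\pi_l=\frac1n,\qquad Q_{kl}=\begin{cases}c_k,&l>k,\\ c_{k-1},&l<k,\end{cases}\qquad e_1\ge\dots\ge e_n .$$
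The customer enters at a random slot, and the earlier slots pass on more of their traffic.

To these families we attach, respectively, the indices
$$\varphi=\frac{(\alpha-\omega q^{n-1})\,x-(1-q)}{r},\qquad \varphi=\frac{r}{1+\alpha x},\qquad \varphi=x.\tag{2}$$

**Theorem 1. [Three index rules]** Let $n\ge2$, let the pattern belong to (F1), (F2) or (F3), and let the items have $x\in[0,1]$ and $r>0$. Place them in nonincreasing order of the corresponding index (2), with ties broken arbitrarily.

(i) This arrangement maximizes both $R$ and $P$.

(ii) In (F3), it maximizes the purchase probability of each individual item. $\diamondsuit$

**Proof:** Appendix (VII-A). ■

Our main result is the converse.

**Theorem 2. [Classification]** A pattern with $n\ge3$ slots is sortable if and only if, for some numbering of its slots, it belongs to (F1), (F2) or (F3). $\diamondsuit$

**Proof:** Appendix (VII-B). ■

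**Remark:** In (F1), take $q<1$, $\omega=0$ and $\alpha=\bar\gamma(1-q)$. Then $\varphi=-(1-q)/h$, where $h=\beta w/(1-\bar\gamma\bar\beta)$ is the $h$-index. So the $h$-index stays exactly optimal under geometric skipping at any rate below one, provided the skipping also applies on entry.

If the entry point is fixed, very little freedom remains.

**Corollary 3.** Let $n\ge3$.

(i) Suppose the customer always enters at the same slot. The pattern is sortable if and only if the slots can be numbered, starting from that slot, so that $Q_{12}=Q_{23}=\dots=Q_{n-1,n}$, every other entry of $Q$ except possibly $Q_{n1}$ is zero, and $e_k=0$ for $k<n$.

(ii) A page of [5] with $\gamma<1$ and $\epsilon<1$ is sortable if and only if $\epsilon=0$. This holds even if it is the only page. $\diamondsuit$

**Proof:** Appendix (VII-C). ■

Outside the three families, ranking rules cannot even come arbitrarily close to optimality.

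**Proposition 4.** Let $n\ge3$ and $e=0$, and suppose that no numbering puts the pattern in (F1), (F2) or (F3). Then there are $\delta>0$ and finitely many item sets, depending on the pattern, such that every ranking rule earns at most $1-\delta$ times the optimal revenue on one of them. $\diamondsuit$

**Proof:** Appendix (VII-C). ■

## IV. Menu of Menus

Now let $C$ classes of items be displayed on $C$ pages, one class per page. Class $c$ is browsed with a pattern $(\pi^c,Q^c,e^c)$ that does not depend on which page displays it. This corresponds to the assumption $\gamma_p=\gamma$ in [5, Theorem 2].

Movement between pages follows a further pattern $(\pi^0,Q^0,0)$, whose slots are the pages. The customer starts on page $p$ with probability $\pi^0_p$. On exiting page $p$, she enters page $p'$ afresh with probability $Q^0_{pp'}$, and otherwise quits.

**Theorem 5.** Suppose that each of these $C+1$ patterns has one slot or belongs to (F1), (F2) or (F3). Different patterns may belong to different families. Then the following menu maximizes the expected revenue.

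(i) Sort the items of each class $c$ by the index (2) of its pattern. Let $R_c$ and $P_c$ be the resulting revenue and exit probability.

(ii) Sort the classes by the index (2) of $(\pi^0,Q^0,0)$, evaluated at $(x,r)=(P_c,R_c)$. $\diamondsuit$

**Proof:** Appendix (VII-D). ■

When all patterns are LoA, this is the ordering of [5, Theorem 2]. For $C\ge3$, the hypothesis on $(\pi^0,Q^0)$ is necessary for any rule that ranks classes by $(P_c,R_c)$. Indeed, single-item classes with $e^c=1$ reduce the problem to Theorem 2.

## V. Numerical Examples

### A. Looking back

Take a single page of [5] with $n=3$, $Q_{12}=1$ and $Q_{21}=Q_{23}=\frac12$. Then
$$R=\frac{r_1+x_1r_2+x_1x_2r_3/2}{1-x_1x_2/2}.$$
Let items $\mathsf a$, $\mathsf b$, $\mathsf c$ have $(\beta,w)=(\frac12,4)$, $(\frac14,2)$, $(\frac12,w_{\mathsf c})$. The revenues are as follows.

| | cab | cba | acb | bca | abc | bac |
|---|---|---|---|---|---|---|
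| $w_{\mathsf c}=8$ | **81/14** | 74/13 | 65/14 | 62/13 | 48/13 | 44/13 |
| $w_{\mathsf c}=16$ | 145/14 | **138/13** | 97/14 | 110/13 | 60/13 | 56/13 |

The best order of $\mathsf a$ and $\mathsf b$ in slots 2 and 3 depends on the price of $\mathsf c$, so no ranking rule is optimal.

### B. Hub browsing

Take (F3) with $n=3$ and $(c_1,c_2)=(\frac12,0)$, so that $Q_{12}=Q_{13}=Q_{21}=\frac12$. Let $\mathsf a$, $\mathsf b$, $\mathsf c$ have $\beta=\frac14,\frac12,\frac34$. The table shows three times the expected number of looks at each item.

| | abc | bac | acb | cab | bca | cba |
|---|---|---|---|---|---|---|
| $\mathsf a$ | **40/29** | 40/29 | 72/61 | 72/61 | 40/31 | 36/31 |
| $\mathsf b$ | **44/29** | 44/29 | 88/61 | 72/61 | 36/31 | 36/31 |
| $\mathsf c$ | **44/29** | 40/29 | 88/61 | 88/61 | 40/31 | 40/31 |

The first column is maximal in every row, so it is optimal for all prices.

## VI. Conclusion

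On pages with at least three slots and no self-loops, sorting is optimal for exactly three families of Markov browsing patterns. The cascade and separable models are special cases of two of them, and the third has a rule that ignores prices. Any proposed pattern can be tested by comparing it with these forms. Our classification does not cover self-loops, non-Markovian browsing, or the selection of items when they outnumber the slots.

## VII. Appendix

Throughout, $m:=k+1$. A function of $\mathbf x$ is *symmetric* if it is invariant under all permutations of the coordinates.

### A. Proof of theorem 1

Any arrangement can be turned into the given sorted one by adjacent swaps, each of which moves an item of weakly larger index forward. It suffices to show that such swaps do no harm.

**Family (F1):** Put $\mu=\omega q^{n-1}$ and
$$\chi(x)=\frac{x}{1+\mu x},\qquad \nu(x)=\frac{q+\alpha x}{1+\mu x}=q+(\alpha-q\mu)\chi(x),\qquad u_l=(1+\mu x_l)v_l .$$
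Subtracting $q$ times equation $l$ of (1) from equation $l+1$ leaves
$$v_{l+1}-qv_l=\alpha x_lv_l-\mu x_{l+1}v_{l+1},$$
that is, $u_{l+1}=\nu(x_l)u_l$. Hence, for an arbitrary exit vector $e$,
$$R=u_1\sum_k\frac{r_k}{1+\mu x_k}\prod_{j<k}\nu(x_j),\qquad P=u_1E_e,\qquad E_e:=\sum_ke_k\chi(x_k)\prod_{j<k}\nu(x_j).$$
The value of $E_e$ exceeds its value after swapping $x_k$ and $x_m$ by
$$(e_k-qe_m)\,\big(\chi(x_k)-\chi(x_m)\big)\prod_{j<k}\nu(x_j).\tag{3}$$
So $E_{e^*}$ is symmetric for $e^*_k=q^{n-k}$. The first equation of (1) reads $u_1=\pi_1+\omega u_1E_{e^*}$, so $u_1$ is positive and symmetric. For $e=\eta e^*$ it follows that $P$ is symmetric.

Finally, $R$ exceeds its value after swapping the items in slots $k$ and $m$ by
$$u_1\prod_{j<k}\nu(x_j)\cdot\frac{r_kr_m\,\big(\varphi(t_k)-\varphi(t_m)\big)}{(1+\mu x_k)(1+\mu x_m)},$$
which is nonnegative when $\varphi(t_k)\ge\varphi(t_m)$.

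**Family (F2):** Equation (1) gives $(1+\alpha x_l)v_l=\pi_lT$, where $T=1+\alpha\sum_kx_kv_k/\pi_k$. Substituting, $T=1+\alpha T\sum_kx_k/(1+\alpha x_k)$, so $T$ is positive and symmetric. For an arbitrary exit vector,
$$R=T\sum_k\pi_k\varphi(t_k),\qquad P=T\sum_k\pi_ke_k\frac{x_k}{1+\alpha x_k}.\tag{4}$$
Sorting maximizes $R$ by the rearrangement inequality, and $P$ is symmetric when $\pi_ke_k$ is constant.

**Family (F3):** Let $O$ be the set of slots other than $k$ and $m$. Since $Q_{jk}=Q_{jm}$ for $j\in O$, slots $k$ and $m$ receive the same inflow
$$z=\frac1n+\sum_{j\in O}x_jv_jQ_{jk}\tag{5}$$
from outside the pair. Also $Q_{km}=Q_{mk}=c_k$, and $c_k<1$ because browsing ends.

Let the two items have parameters $x\ge x'$. Solving the two equations of (1) for the pair shows that, *in either order*, they receive $za$ and $za'$ looks, where
$$a=\frac{1+c_kx'}{1-c_k^2xx'},\qquad a'=\frac{1+c_kx}{1-c_k^2xx'} .$$
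Note that $xa\ge x'a'$. With $x$ in slot $k$, the remaining equations are
$$v_l=\frac1n+\sum_{j\in O}x_jv_jQ_{jl}+z\,(xa\,Q_{kl}+x'a'\,Q_{ml}),\qquad l\in O.\tag{6}$$
The other order exchanges $Q_{kl}$ and $Q_{ml}$. Since $Q_{kl}\ge Q_{ml}$, this can only lower the coefficient of $z$.

Equations (5) and (6) have the form $y=y_0+yH$ in the unknown $y=(z,(v_l)_{l\in O})$, with $y_0>0$ and $H\ge0$. The solution is positive and satisfies $yH<y$. So $H$ has spectral radius below one, and $y=y_0\sum_iH^i$ is nondecreasing in $H$.

Putting $x$ first therefore weakly increases $z$ and every $v_l$ with $l\in O$. Thus it weakly increases the looks at every item, and with them its purchase probability. Since $e_k\ge e_m$, it also weakly increases $P=\sum_{j\in O}e_jx_jv_j+z(e_kxa+e_mx'a')$. This proves (i) and (ii). $\diamondsuit$

### B. Proof of theorem 2

Sufficiency follows from Theorem 1. For necessity, let $\succeq$ be an optimal rule. Reversing both $\succeq$ and the slot numbering produces the same pages, and we call this a *reversal*. We distinguish two cases, according to whether a page of identical items can have unequally visited slots.

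#### Case I: $v(x_0,\dots,x_0)$ is not a constant vector for some $x_0\in(0,1)$.

**Step 1: Ties give identities.** After a reversal, assume $(x_0,2)\succ(x_0,1)$. Apply the rule to $j$ items of the first type and $n-j$ of the second, for each $j$. This shows that the entries of $v(x_0,\dots,x_0)$ are nonincreasing, so $v_1>v_n$ there.

For $t=(x,r)$ and $t'=(x',r')$ we have
$$R(t,t',\dots,t')-R(t',\dots,t',t)=r\lambda_1(x,x')-r'\lambda_2(x,x'),$$
where $\lambda_1,\lambda_2$ are continuous and both equal $v_1-v_n>0$ at $(x_0,x_0)$. If this difference is positive, then $t'\succ t$ is impossible. Hence there is an open interval $U\ni x_0$ such that
$$x,x'\in U\ \text{ and }\ r\ge2r'\quad\Longrightarrow\quad(x,r)\succ(x',r').\tag{7}$$

Take $x\ne x'$ in $U$ and let $\theta=\inf\{r:(x,r)\succ(x',1)\}$. By (7), $\theta\in[\frac12,2]$. It is a limit of values $r$ with $(x,r)\succ(x',1)$, and also a limit of values with $(x',1)\succ(x,r)$.

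Fix $k$. In every slot $l\notin\{k,m\}$ put a type with $x_l\in U$ and $10^{k-l}<r_l<2\cdot10^{k-l}$. By (7), the two pages that have $(x,\theta)$ and $(x',1)$ in slots $k,m$, in either order, are both limits of sorted pages. By continuity both are optimal, so they have the same value $f_V$ for every $V\ge0$.

The difference of these two values is affine in $V$ and in the $r_l$, with coefficients rational in the $x_l$. It vanishes on an open set, so each coefficient vanishes identically.

The coefficients of $r_l$ and $V$ give the first identity. As $x\neq x'$ were arbitrary in $U$, it extends to all of $[0,1]^n$:

**(S)** $P$, and every $v_l$ with $l\notin\{k,m\}$, is unchanged when $x_k$ and $x_m$ are swapped.

From now on fix one pair $x\ne x'$ in $U$, and its $\theta$. Displaying only the arguments in slots $k,m$, put $F_k(x,x')=v_k(x,x')-v_m(x',x)$. The constant coefficient gives the second identity:

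**(T)** $\theta F_k(x,x')=F_k(x',x)$, for every $k$ and all values in $[0,1]$ of the other $x_l$.

**Step 2: The normalized visit matrix.** Let $K=Q(I-Q)^{-1}$ and $S_{kl}=g_kK_{kl}/g_l$. Then $S_{kl}>0$ exactly when $Q$ has a path of positive length from $k$ to $l$. With $\beta_k=1-x_k$ and $y_l=v_l/g_l$, equation (1) becomes
$$y_l+\sum_k\beta_ky_kS_{kl}=1.\tag{8}$$
Since $I-XQ=(I+\operatorname{diag}(\beta)K)(I-Q)$, the determinant of this system is positive for $\beta\in[0,1]^n$.

We claim that *$S$ has a constant value $a$ above the diagonal, a constant value $b$ below it, and a constant value $\tau$ on it.*

If only $\beta_j$ and $\beta_l$ are nonzero, then (8) gives
$$y_l=\frac{1-d_jS_{jl}}{1+\beta_l\,(S_{ll}-d_jS_{jl}S_{lj})},\qquad d_j:=\frac{\beta_j}{1+\beta_jS_{jj}}.\tag{9}$$
Let $l\notin\{k,m\}$. By (S), the right side of (9) is the same for $j=k$ and $j=m$ at equal values of $\beta_j$. Take first $\beta_l=0$, and then $\beta_l>0$ with $\beta_j$ small. This gives:

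(a) $S_{kl}=S_{ml}$.

(b) If $S_{kl}>0$, then $S_{kk}=S_{mm}$ and $S_{lk}=S_{lm}$.

By (a), column $l$ of $S$ has a constant value $a_l$ above the diagonal and a constant value $b_l$ below it.

*Suppose $Q$ has a cycle.* There are no self-loops, so $a_l>0$ and $b_j>0$ for some $j<l$. We apply (b) to three columns in turn.

- Column $l$ gives $b_1=\dots=b_{l-1}$, so $b_1>0$.
- Column $1$ then gives $a_2=\dots=a_n>0$ and $S_{22}=\dots=S_{nn}$.
- Column $n$ then gives $b_1=\dots=b_{n-1}$ and $S_{11}=\dots=S_{n-1,n-1}$.

As $n\ge3$, the claim follows.

*Suppose $Q$ has no cycle.* Then $S$ has zero diagonal and $K_{km}K_{mk}=0$. We may assume $S\ne0$. Let $\beta$ vanish outside $\{k,m,l\}$, and put $\tilde g_j=g_j(1-\beta_lS_{lj})$ for $j=k,m$. By (a), either $S_{kl}=S_{ml}=0$, or both are positive, in which case $S_{lk}=S_{lm}=0$. Either way, (8) gives
$$v_k=\tilde g_k-\beta_m\tilde g_mK_{mk},\qquad v_m=\tilde g_m-\beta_k\tilde g_kK_{km}.$$
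Thus $F_k(x,x')=D_0+\bar x'D_1$, where $D_0=\tilde g_k-\tilde g_m$ and $D_1=\tilde g_kK_{km}-\tilde g_mK_{mk}$. Identity (T) becomes
$$(\theta-1)D_0=(\bar x-\theta\bar x')D_1 .$$

Some $a_j$ or $b_j$ is positive, so $D_1\ne0$ for some $k$ when $\beta_l=0$. Since $x\ne x'$, this forces $\theta\ne1$. Hence $D_0=\kappa D_1$ for a single constant $\kappa$, that is,
$$\tilde g_k(1-\kappa K_{km})=\tilde g_m(1-\kappa K_{mk})\qquad\text{for all }k,\ l,\ \beta_l.$$
One of the two brackets equals one, and setting $\beta_l=0$ shows that the other is positive. So $\tilde g_k/\tilde g_m$ does not depend on $\beta_l$, which means $S_{lk}=S_{lm}$. Taking $l=1$ and $l=n$ proves the claim.

**Step 3: Either $a=b$ or $g$ is geometric.** Let $\beta$ vanish outside $\{k,m\}$. Solving (8),
$$F_k(x,x')=\frac{g_k\big(1+\bar x'(\tau-b)\big)-g_m\big(1+\bar x'(\tau-a)\big)}{(1+\bar x\tau)(1+\bar x'\tau)-\bar x\bar x'ab}.$$
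The denominator is symmetric in $x,x'$. So (T) says that
$$g_k\Lambda(b)=g_m\Lambda(a),\qquad\text{where }\ \Lambda(s)=\theta-1+(\theta\bar x'-\bar x)(\tau-s).$$
The affine function $\Lambda$ is not identically zero, because $x\ne x'$. If $a\ne b$, one of $\Lambda(a),\Lambda(b)$ is therefore nonzero, and hence both are. In that case $g_{k+1}/g_k=\Lambda(b)/\Lambda(a)=:\rho$ for all $k$.

**Step 4: Recovering $\pi$ and $Q$.** The order $\succeq$ is no longer needed, so we may reverse the numbering to get $a\ge b$. Let $\sigma=1+\tau$. The determinant of (8) is positive when $\beta_1=\beta_2=1$ and the other $\beta_j$ vanish. This gives $\sigma^2>ab$, and so $\sigma>b$. Put $q_0=(\sigma-a)/(\sigma-b)$.

For any row vector $z$,
$$[z(I+S)]_{l+1}-[z(I+S)]_l=(\sigma-b)(z_{l+1}-q_0z_l).\tag{10}$$
When all $\beta_k=1$ we have $v=\pi$. So (8) and (10) give $\pi_l\propto q_0^{\,l-1}g_l$, and in particular $q_0\ge0$.

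The matrix $N=(I+S)^{-1}$ has entries $N_{kk}=1$ and $N_{kl}=-g_kQ_{kl}/g_l$ for $l\neq k$. Applying (10) to its row $k$ gives
$$N_{kl}=-\alpha_0q_0^{\,l-k-1}\quad(l>k),\qquad N_{kl}=q_0^{\,l-1}N_{k1}\quad(l<k),$$
where $\alpha_0=(\sigma-b)^{-1}-q_0$. Subtracting consecutive rows of $(I+S)N=I$ in the first column gives $N_{k1}=q_0N_{k+1,1}$ for $k\ge2$. With $\omega_0=-N_{n1}$, we conclude that
$$Q_{kl}=\frac{g_l}{g_k}\times\begin{cases}\alpha_0\,q_0^{\,l-k-1},&l>k,\\ \omega_0\,q_0^{\,n-k+l-1},&l<k.\end{cases}$$

*If $a=b$,* then $q_0=1$ and $\pi\propto g$. Also $N$ is symmetric, so $\alpha_0=\omega_0$. After sorting the slots by $\pi$, the pair $(\pi,Q)$ has the form (F2). By (S), $P$ is symmetric, so (4) forces $\pi_ke_k$ to be constant.

*If $a\ne b$,* then $(\pi,Q)$ has the form (F1), with $q=\rho q_0$, $\alpha=\rho\alpha_0$ and $\omega=\rho^{1-n}\omega_0$. If $q>1$, reversing the numbering gives the same form with $1/q$ in place of $q$. Slot 2 is reachable, so $q$ and $\alpha$ are not both zero, and $\nu>0$ on $(0,1)$. Since $P$ is symmetric, (3) forces $e_k=qe_{k+1}$ for all $k$. This completes Case I.

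#### Case II: $v(x_0,\dots,x_0)$ is a constant vector for every $x_0\in(0,1)$.

**Step 1: A bilinear limit problem.** Since $v(x_0,\dots,x_0)=\pi+x_0\pi Q+O(x_0^2)$, the vector $\pi$ is uniform and all columns of $Q$ have the same sum $\lambda$. For points $(\xi_k,r_k)\in\mathbb R\times[0,\infty)$ placed in the slots, define
$$\Phi_V=\sum_{j,k}Q_{jk}\,\xi_jr_k+V\sum_je_j\xi_j .$$
We claim that *every finite set of such points has a total order for which sorted lists, with repetitions allowed, maximize $\Phi_V$ for all $V\ge0$.*

Choose $L$ with $\xi+L>0$ on the set, and map each point $(\xi,r)$ to the type $(\delta(\xi+L),\,r+\delta)$ for small $\delta>0$. Along some sequence $\delta\to0$, the order that $\succeq$ induces on the set is constant. Moreover,
$$nf_V=\sum_k(r_k+\delta)+\delta L\Big(\lambda\sum_kr_k+V\sum_je_j\Big)+\delta\,\Phi_V+O(\delta^2).$$
The first two terms do not depend on the arrangement, which proves the claim. We write $\succ$ for these orders as well. Put $s_{jk}=Q_{jk}+Q_{kj}$ for $j\neq k$.

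**Step 2: The $s_{jk}$ are not all equal.** Put two copies of $(\xi,1)$ in slots $j,k$, and $(\xi',0)$ in all other slots. Then
$$\Phi_0=2\lambda\xi'+(\xi-\xi')s_{jk}.$$
A sorted list has $\{j,k\}=\{1,2\}$ or $\{n-1,n\}$. Using both signs of $\xi-\xi'$, we see that one of these pairs maximizes $s$ and the other minimizes it. After a reversal, $s_{12}>s_{n-1,n}$. It follows that in every finite set, and for $\xi\ne\xi'$,
$$(\xi,1)\succ(\xi',0)\iff\xi>\xi'.\tag{11}$$

Choose numbers $\zeta_1>\xi_1>\zeta_2>\dots>\xi_{n-1}>\zeta_n$. By (11) and transitivity, the points $(\zeta_k,1)$ and $(\xi_i,0)$ are ordered by their first coordinates. So the sorted list made of all the $(\xi_i,0)$ and the single point $(\zeta_k,1)$ has the latter in slot $k$. Its value is $\Phi_0=\sum_ic^{(k)}_i\xi_i$, where $c^{(k)}$ is column $k$ of $Q$ with its diagonal entry deleted.

Because $Q$ has zero diagonal, the maximum of $\Phi_0$ over the arrangements of this list does not depend on $\zeta_k$. Thus $\sum_ic_i^{(k)}\xi_i$ is the same for all $k$, on an open set of $(\xi_1,\dots,\xi_{n-1})$. Hence all the $c^{(k)}$ equal one vector $c$. This says that $Q_{jk}=c_j$ for $j<k$ and $Q_{jk}=c_{j-1}$ for $j>k$. Optimality against swapping $\xi_i$ and $\xi_{i+1}$ gives $c_i\ge c_{i+1}$.

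By the same interlacing, $n$ points $(\xi_i,0)$ with decreasing $\xi_i$ form a sorted list. Its value is $\Phi_1=\sum_ie_i\xi_i$, so $e_1\ge\dots\ge e_n$. The pattern is in (F3).

**Step 3: All the $s_{jk}$ equal $s$.** Write $Q_{jk}=s/2+W_{jk}$ for $j\ne k$, and $W_{kk}=0$. The matrix $W$ is skew-symmetric and has equal column sums, so all its row and column sums are zero. Up to a term independent of the arrangement,
$$\Phi_0=\sum_{j,k}W_{jk}\,\xi_jr_k ,$$
and this sum is unchanged when all points are translated by a common vector.

Suppose $W\ne0$, and let $t\succ t'\succ t''$ be non-collinear points. Putting $t$ in slot $j$, $t'$ in slot $k$ and $t''$ elsewhere gives the value $W_{jk}\det(t-t'',t'-t'')$. By skew-symmetry its maximum over $j,k$ is positive, and the sorted list attains the maximum at $(j,k)=(1,2)$. So all sorted non-collinear triples have the same orientation, namely the sign of $W_{12}$.

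Take four points, one strictly inside the triangle formed by the others, and label them $t_1\succ t_2\succ t_3\succ t_4$. Let $[ijk]=\det(t_i-t_k,t_j-t_k)$. Their affine dependence, which is unique up to scaling, is
$$[234]\,t_1-[134]\,t_2+[124]\,t_3-[123]\,t_4=0 .$$
It has two coefficients of each sign. But the dependence expressing an interior point has three coefficients of one sign, a contradiction.

Hence $W=0$, and all off-diagonal entries of $Q$ are equal. Numbering the slots by nonincreasing $e_k$ puts the pattern in (F3). $\diamondsuit$

### C. Proofs of corollary 3 and proposition 4

In (F2), in (F3), and in (F1) with $q>0$, every entry of $\pi$ is positive. A fixed entry point therefore leaves only (F1) with $q=0$, which is part (i) of the corollary. In that form each row of $Q$ has at most one nonzero entry. On a page of [5] with $\gamma,\epsilon<1$, all the entries $Q_{k,k+1}$ are positive, so sortability forces every $\epsilon_k=0$. This argument does not use $e$. Conversely, $\epsilon=0$ is in (F1). This proves (ii).

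For the proposition, the total orders on $\mathcal T$ form a closed subset of $\{0,1\}^{\mathcal T\times\mathcal T}$, so the space of ranking rules is compact. For each set of $n$ items, the rules that arrange it suboptimally form an open set, since the arrangement depends only on the numbering and on finitely many comparisons. By Theorem 2 these open sets cover the space, so finitely many of them do. Let $\delta$ be the least relative loss of a suboptimal arrangement of one of these finitely many item sets. $\diamondsuit$

### D. Proof of theorem 5

Fix any menu, and let page $p$ have revenue $R_{(p)}$ and exit probability $P_{(p)}$ per entry. By the Markov property, the total revenue is
$$\sum_pv^0_p\big(P_{(1)},\dots,P_{(C)}\big)\,R_{(p)},$$
where $v^0$ is the solution of (1) for $(\pi^0,Q^0)$.

The entries of $v^0(\mathbf x)=\pi^0\sum_i(XQ^0)^i$ are nondecreasing in $\mathbf x$. Hence the total revenue is nondecreasing in every $R_{(p)}$ and every $P_{(p)}$. By Theorem 1(i), step (i) maximizes both quantities for every class, wherever that class is placed.

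What remains is to arrange $C$ items of types $(P_c,R_c)$ under the pattern $(\pi^0,Q^0,0)$. By Theorem 1 again, step (ii) does this optimally. $\diamondsuit$
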